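\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Mean-field Langevin Dynamics\\
in the Two-timescale Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

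\begin{abstract}
We give a short proof of the convergence theorem of Takakura and Suzuki (2024) for
two-layer neural networks whose second layer is kept optimal during noisy gradient descent.
By completing a square, we bound the linearization error of the reduced objective from both sides.
This one inequality supplies convexity, the first variation, the Lipschitz continuity of the drift,
the log-Sobolev constant and the $O(1/N)$ particle error.
We then differentiate the objective along an explicit curve of random variables, which treats
finitely many particles and the mean-field limit together.
The proof uses no second variation, Fokker--Planck equation or It\^o formula,
and it quotes no convergence theorem for Langevin dynamics.
\end{abstract}

\section{Introduction}
Noisy gradient descent on a wide two-layer network is described by the mean-field Langevin dynamics
(MFLD)~\citep{mei2018,hu2019}.
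The MFLD converges linearly when the objective is convex in the distribution of the neurons and a
log-Sobolev inequality (LSI) holds~\citep{nitanda2022,chizat2022}.
A trainable second layer obstructs the usual verification of the LSI, because it makes the neurons unbounded.
\citet{takakura2024} removed this obstruction through the two-timescale limit, in which the second layer
is optimal at every instant.
Their main optimization result (Theorem~3.7 there) gives linear convergence in continuous time,
and linear convergence up to an error $O(1/N+\eta)$ for $N$ particles and step size $\eta$.
This theorem is our subject. We do not revisit their statistical or label noise results.

The original proof has two parts.
The first establishes the regularity of the reduced objective.
It differentiates the optimal second layer with respect to the first-layer distribution,
writes the second variation in terms of operator resolvents, and estimates its derivatives.
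The second part invokes two general theorems, that of \citet{nitanda2022} for continuous time and that of
\citet{suzuki2023} for the particle algorithm.
The shortest route we know in the literature replaces the latter by the theorem of \citet{nitanda2025}.
That route still needs the regularity estimates, a Fokker--Planck analysis of the interpolated algorithm,
and a separate theorem for the mean-field flow.
This leads us to ask:

\smallskip\noindent
\textit{Can both convergence statements be obtained from one elementary argument that never differentiates
the optimal second layer with respect to the distribution?}
\smallskip

We show that they can. The argument has the following features.
\begin{itemize}
  \item A two-sided bound on the linearization error (Theorem~\ref{thm:sandwich}) replaces the envelope theorem,
  the separate convexity proof and the entire second-variation calculus.
  We apply it once with all neurons displaced and once with a single neuron replaced.
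  \item A one-step identity (Lemma~\ref{lem:step}) replaces the Fokker--Planck analysis.
  It rests on a tangent inequality for Gaussian mixtures, so there is no integration by parts or
  regularity theory to justify.
  It holds for particles and for the mean-field limit alike, and the continuous-time result follows as $\eta\to0$.
  \item Apart from textbook analysis and basic properties of entropy, the only result we quote is the LSI
  for a bounded perturbation of a Gaussian.
  The rates are at least those of the original theorem, and every step size in the stable range is covered.
  Remark~\ref{rem:corrections} explains two small corrections that the printed statement requires.
\end{itemize}

\subsection{Related Works}
\paragraph{Two-timescale Limit}
Eliminating the linear parameters is the variable projection method of \citet{golub1973}.
The convexity of the reduced objective, the formula for its first variation and the bounds on the second layer
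in Lemma~\ref{lem:second-layer} appear in \citet{takakura2024}. We prove them again here.
\citet{wang2024bilevel} obtained convexity by partial minimization and analyzed the continuous-time dynamics
on compact manifolds, and \citet{barboni2025} gave a dual representation for the squared loss.
The lower bound in Theorem~\ref{thm:sandwich} is a form of weak duality, and the upper bound is the familiar device
of freezing a minimizer. What we add is that the pair makes second variations unnecessary.

\paragraph{Particle Discretization}
\citet{chen2022} proved an LSI with an $O(1/N)$ defect by conditioning on all particles but one,
and \citet{suzuki2023} carried it over to discrete time.
\citet{nitanda2024} expressed the particle error through a Bregman divergence.
The closest work is \citet{nitanda2025}, which derives the defective LSI from an LSI for conditional Gibbs
distributions and a one-particle Bregman bound.
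The particle case of Lemma~\ref{lem:lsi} follows their scheme, with both hypotheses read off from
Theorem~\ref{thm:sandwich}. Its mean-field case is the argument of \citet{nitanda2022} and \citet{chizat2022}.
LSIs without defect are also available~\citep{wang2024uniform,chewi2024}, but we do not need them.

\paragraph{Time Discretization}
Interpolating one step and absorbing the error into the Fisher information is due to \citet{vempala2019},
and \citet{nitanda2022} applied it to the MFLD.
Lemma~\ref{lem:step} is the dissipation formula behind that method, a variant of de Bruijn's
identity~\citep{stam1959}. Only our derivation differs.
It uses Lions' idea of viewing a functional of measures as a function of random variables
\citep[see][]{cardaliaguet2013}.
That a two-sided Taylor bound implies a Lipschitz gradient is known~\citep{berger2020},
and we use the four-point argument of \citet{wachsmuth2022}.

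\subsection{Notations}
The Euclidean norm is $|\cdot|$, and $\osc b=\sup b-\inf b$.
Let $\cP$ consist of the probability measures on $\R^{d'}$ that have a second moment.
If $X$ has density $p$, we write $\ent(X)=\ent(p)=\int p\log p$. If it has no density, $\ent(X)=+\infty$.
The average of this quantity over the conditional laws of $X$ given $Y$ is $\ent(X\mid Y)$,
and $\kl(p\,\|\,q)=\int p\log(p/q)$.

We use the following standard facts \citep[see][for the first three]{cover2006}.
Gibbs' inequality says that $\ent(X)\ge\E\log q(X)$ for every density $q$.
The chain rule says that $\ent(X,Y)=\ent(Y)+\ent(X\mid Y)$.
Further conditioning does not decrease $\ent$.
Finally, $\kl$ is weakly lower semicontinuous.
Gibbs' inequality with a Gaussian $q$ shows that $\ent(X)$ is finite whenever $X$ is square integrable
with a bounded density.

\section{Problem Settings}\label{sec:settings}
\subsection{Two-layer Networks with an Optimal Second Layer}
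The setting is that of \citet{takakura2024}.
Let $\rho$ be the true or empirical distribution of $(x,y)\in\R^{d}\times\R^T$.
Fix $\lambda,\lambda_a,\lambda_w>0$, and put $\bar\lambda_a=\lambda\lambda_a$, $\bar\lambda_w=\lambda\lambda_w$
and $\nu=N(0,I/\lambda_w)$.
For $\mu\in\cP$ and $a\in L^2(\mu;\R^T)$, the network is $f_{a,\mu}(x)=\int a(w)h(x;w)\dd\mu(w)$.
The risk and the regularized risk are
\[
  L(f)=\frac1T\sum_{i=1}^T\E_\rho[l_i(f_i(x),y_i)],\qquad
  F(a,\mu)=L(f_{a,\mu})+\int\Big(\frac{\bar\lambda_a}{2T}|a(w)|^2+\frac{\bar\lambda_w}{2}|w|^2\Big)\dd\mu(w).
\]
Each $l_i(0,y_i)$ is understood to be integrable, so that the risk is finite.
The next two assumptions, which are those of the original theorem, are in force throughout.

\begin{assumption}\label{ass:activation}
The activation is twice differentiable in $w$, with $|h|\le1$,
$\E_\rho[\sup_w|\nabla_wh|^2]\le c_R^2$ and $\E_\rho[\sup_w\|\nabla_w^2h\|_{\rm op}^2]\le c_L^2$.
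\end{assumption}

\begin{assumption}\label{ass:loss}
For each $i$, one of the following holds:
(a) $l_i(z,y)=\frac12(z-y)^2$ and $|y_i|\le c_l$ almost surely;
(b) $l_i$ is twice differentiable in its first argument, with $|\partial_1l_i|\le c_l$ and $0\le\partial_1^2l_i\le1$.
\end{assumption}

The reduced objective is $G(\mu)=\min_aF(a,\mu)$.
Since $F(\cdot,\mu)$ is continuous and strongly convex, it has a unique minimizer $a_\mu$.
Write $f_\mu=f_{a_\mu,\mu}$ and $r_\mu=(\partial_1l_i(f_{\mu,i}(x),y_i))_{i=1}^T$.
The first-order condition reads
\begin{equation}\label{eq:foc}
  \bar\lambda_a\,a_\mu(w)=-\E_\rho[r_\mu\,h(x;w)]
\end{equation}
for $\mu$-almost every $w$. We use \eqref{eq:foc} to define $a_\mu$ on all of $\R^{d'}$, and set
\[
  u_\mu(w)=\frac{\bar\lambda_a}{2T}|a_\mu(w)|^2,\qquad
  g_\mu(w)=\frac{\bar\lambda_w}{2}|w|^2-u_\mu(w),\qquad
  \psi_\mu(w)=a_\mu(w)h(\cdot\,;w).
\]
We regard $f_\mu$, $r_\mu$ and $\psi_\mu(w)$ as elements of $L^2(\rho;\R^T)$, with inner product
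$\langle f,f'\rangle_\rho=\frac1T\E_\rho[f\cdot f']$.

\subsection{The Dynamics and Its Discretization}
Theorem~\ref{thm:sandwich} will show that $g_\mu$ is the first variation of $G$.
The MFLD is therefore
\begin{equation}\label{eq:mfld}
  \mathrm{d}\bar w_t=-\nabla g_{\mu_t}(\bar w_t)\dd t+\sqrt{2\lambda}\dd B_t,\qquad \mu_t=\mathrm{Law}(\bar w_t),
\end{equation}
where $B_t$ is a Brownian motion independent of $\bar w_0$.
For $W=(w_1,\dots,w_N)\in(\R^{d'})^N$, let $\mu_W=\frac1N\sum_i\delta_{w_i}$.
The particle algorithm generates $W_k=(w_i^{(k)})_{i=1}^N$, with law $\mu_k^{(N)}$, by
\begin{equation}\label{eq:particles}
  w_i^{(k+1)}=w_i^{(k)}-\eta\nabla g_{\mu_{W_k}}(w_i^{(k)})+\sqrt{2\lambda\eta}\,\xi_i^{(k)},
\end{equation}
where the $\xi_i^{(k)}$ are fresh independent standard Gaussian vectors.
The corresponding objectives are
\[
  \cG(\mu)=G(\mu)+\lambda\ent(\mu),\qquad
  \cG^N(\mu^{(N)})=N\,\E_{W\sim\mu^{(N)}}[G(\mu_W)]+\lambda\ent(\mu^{(N)}).
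\]
We write $\mu^*$ for the minimizer of $\cG$. The proofs use only that $\mu^*\in\cP$ has finite entropy.
The initial laws $\mu_0$ and $\mu_0^{(N)}$ may be any laws with finite second moment and finite entropy.
The original choice is $\nu$ and $\nu^{\otimes N}$.

\section{Convergence Analysis}\label{sec:convergence}
Our bounds involve the constants
\[
  A=\frac{c_l}{\bar\lambda_a},\quad
  R=\bar\lambda_aA^2c_R,\quad
  K=\bar\lambda_w+\bar\lambda_aA^2(c_R^2+c_L)+4A^2c_R^2,\quad
  \bar\alpha=\lambda_w\exp\Big(-\frac{\lambda_aA^2}{2}\Big).
\]
The second layer $a_\mu$ depends on $\mu$ in a complicated way.
The following inequality avoids this dependence, since it compares $G(\mu')$ with $G(\mu)$
using the second layer at $\mu$ alone.

\begin{theorem}\label{thm:sandwich}
For all $\mu,\mu'\in\cP$,
\begin{equation}\label{eq:sandwich}
  0\le G(\mu')-G(\mu)-\int g_\mu\dd(\mu'-\mu)\le\frac12\Big\|\int\psi_\mu\dd(\mu'-\mu)\Big\|_\rho^2 .
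\end{equation}
In particular, $G$ is convex and its first variation at $\mu$ is $g_\mu$.
\end{theorem}
The proof, in Appendix~\ref{app:sandwich}, consists of completing a square.

To treat \eqref{eq:mfld} and \eqref{eq:particles} together, we work with random variables.
Let $\HH$ be the Hilbert space of square-integrable random vectors $W=(w_1,\dots,w_N)$ in $(\R^{d'})^N$, with
$\langle W,W'\rangle=\frac1N\sum_i\E[w_i\cdot w_i']$ and norm $\|\cdot\|$.
We attach a measure $m_W$ to $W$, and fix a number $\varepsilon$, in one of two ways.
\begin{itemize}
  \item \emph{Particle case:} $m_W=\mu_W$ and $\varepsilon=2A^2/N$.
  \item \emph{Mean-field case:} $N=1$, $m_W=\mathrm{Law}(w_1)$ and $\varepsilon=0$.
\end{itemize}
In either case, define
\[
  \Phi(W)=\E[G(m_W)],\qquad v(W)=\big(\nabla g_{m_W}(w_i)\big)_{i=1}^N,\qquad
  \cE(W)=\Phi(W)+\frac\lambda N\ent(W)-\cG(\mu^*).
\]
Thus $\cE$ is the optimality gap that we want to bound. The next three lemmas hold in both cases.

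\begin{lemma}\label{lem:smooth}
For all $W,W'\in\HH$,
\[
  |\Phi(W')-\Phi(W)-\langle v(W),W'-W\rangle|\le\frac K2\|W'-W\|^2,\qquad
  \|v(W')-v(W)\|\le K\|W'-W\|.
\]
\end{lemma}
Appendix~\ref{app:smooth} derives this from \eqref{eq:sandwich} by displacing all neurons.

Each step of the algorithm ends by adding Gaussian noise, so we need a gradient of $\cE$ only at the following points.

\begin{definition}
For $\sigma>0$, we call $W$ \emph{$\sigma$-smoothed} if $W=Z+\sigma\xi$, where $Z\in\HH$ and $\xi$ is a standard
Gaussian vector independent of $Z$.
If $p$ is the density of such a $W$, we put $s(W)=\nabla\log p(W)$ and $D(W)=v(W)+\lambda s(W)$.
\end{definition}

\begin{lemma}\label{lem:lsi}
Every smoothed $W$ satisfies $\|D(W)\|^2\ge2\bar\alpha\lambda\,(\cE(W)-\varepsilon)$.
\end{lemma}
In Appendix~\ref{app:lsi} we apply \eqref{eq:sandwich} with one neuron replaced.
Its lower bound gives the LSI constant, and its upper bound gives $\varepsilon$.

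\begin{lemma}\label{lem:step}
Let $W\in\HH$ have finite entropy, and let $\xi$ be a standard Gaussian vector independent of $W$.
For $\tau\ge0$, put $V_\tau=W-\tau v(W)+\sqrt{2\lambda\tau}\,\xi$ and $J(\tau)=\cE(V_\tau)$.
Then $J$ is locally Lipschitz on $(0,\infty)$, $\limsup_{\tau\downarrow0}J(\tau)\le J(0)$, and for almost every $\tau>0$,
\[
  J'(\tau)=-\|D(V_\tau)\|^2+\langle D(V_\tau),\,v(V_\tau)-v(W)\rangle .
\]
\end{lemma}
Since $\xi$ does not depend on $\tau$, the curve $V_\tau$ is differentiable in $\HH$ for $\tau>0$.
Ordinary calculus therefore suffices for the proof in Appendix~\ref{app:step}.

These three lemmas and Gr\"onwall's inequality yield the convergence theorem.

\begin{theorem}\label{thm:main}
For every $t\ge0$, the MFLD satisfies
\begin{equation}\label{eq:main-continuous}
  \cG(\mu_t)-\cG(\mu^*)\le e^{-2\bar\alpha\lambda t}\big(\cG(\mu_0)-\cG(\mu^*)\big).
\end{equation}
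For all $N\ge1$, $k\ge0$ and $0<\eta<2/\bar\lambda_w$, the particle algorithm satisfies
\begin{equation}\label{eq:main-discrete}
  \frac1N\cG^N(\mu_k^{(N)})-\cG(\mu^*)
  \le e^{-\bar\alpha\lambda\eta k}\Big(\frac1N\cG^N(\mu_0^{(N)})-\cG(\mu^*)\Big)
  +\frac{2A^2}{N}+\frac{K^2(\eta^2M^2+2\lambda\eta d')}{2\bar\alpha\lambda},
\end{equation}
where $M=\bar\lambda_w\|W_0\|+(1+\gamma)R+\sqrt{2\gamma\lambda\bar\lambda_wd'}$ and
$\gamma=\max\{1,\eta\bar\lambda_w/(2-\eta\bar\lambda_w)\}$.
\end{theorem}
We prove this in Appendix~\ref{app:main}.

\begin{remark}[Comparison with the original constants]
Theorem~3.7 of \citet{takakura2024} has the factors $e^{-2\alpha\lambda t}$ and $e^{-\alpha\lambda\eta k/2}$, where
$\alpha=\lambda_w\exp(-2\lambda_aA^2)\le\bar\alpha$.
We may substitute these for ours because the initial gaps are nonnegative:
the lower bound in \eqref{eq:sandwich} at $\mu=\nu$ gives $\frac1N\cG^N(\nu^{\otimes N})\ge\cG(\nu)\ge\cG(\mu^*)$.
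The error in \eqref{eq:main-discrete} is $O(1/N+\eta)$ uniformly in $k$, as required.
Moreover, for their initialization and $\eta\bar\lambda_w\le1$, we have $M^2\le8R^2+12\lambda\bar\lambda_wd'$.
Our error is then at most $\frac{2A^2}{N}+\frac{K^2}{\alpha\lambda}(4R^2\eta^2+7\lambda\eta d')$,
while the explicit error in their Appendix~B.3 is at least
$\frac{4A^2}{N}+\frac{16K^2}{\alpha\lambda}(R^2+d')(\eta^2+\lambda\eta)$.
\end{remark}

\begin{remark}[Two corrections to the printed statement]\label{rem:corrections}
First, the original theorem asks only that $\eta<\min\{1/4,1/(4\lambda\alpha)\}$.
This implies $\eta\bar\lambda_w<2$ when $\bar\lambda_w\le8$, but not in general,
and the condition $\eta\bar\lambda_w<2$ cannot be dropped.
Indeed, take $h\equiv0$ and start from $\nu^{\otimes N}$.
The particles are then independent with law $N(0,\sigma_k^2I)$, where
$\sigma_{k+1}^2=(1-\eta\bar\lambda_w)^2\sigma_k^2+2\lambda\eta$.
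The gap equals $\lambda\kl(N(0,\sigma_k^2I)\,\|\,\nu)$, which tends to infinity whenever $\eta\bar\lambda_w\ge2$.
The printed range contains such cases, for example $\lambda=\lambda_a=1$, $\lambda_w=10$, $c_l=2$, $\eta=1/5$.
The same example shows that the error must blow up as $\eta\bar\lambda_w\uparrow2$.

Second, the printed initial gap lacks the factor $1/N$, which is present in their appendix.
The printed form follows from ours when $\cG^N(\mu_0^{(N)})\ge0$.
In the example above with $\cG(\nu)<0$, it fails at $k=0$ for large $N$.
\end{remark}

\section{Conclusion}
We proved the convergence theorem for the two-timescale MFLD, with its time and particle discretization errors,
from a two-sided linearization bound and a one-step identity.
The bound removes the need to differentiate the optimal second layer with respect to the distribution.
The identity removes the need for a Fokker--Planck equation and lets one argument serve both the particle algorithm
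and the mean-field flow.

\appendix

\section{Auxiliary Lemmas}
The first lemma is the quoted result. It combines Propositions~5.5.1 and~5.1.6 of \citet{bakry2014}.

\begin{lemma}[\citealp{gross1975,holley1987}]\label{lem:hs}
Let $\pi\propto e^{b}\nu$ be a probability density, where $b\in C^1(\R^{d'})$ is bounded.
Every positive $C^1$ probability density $p$ satisfies
$\kl(p\,\|\,\pi)\le\frac{e^{\osc b}}{2\lambda_w}\,\E_p|\nabla\log(p/\pi)|^2$.
\end{lemma}

\begin{lemma}\label{lem:second-layer}
For every $\mu\in\cP$, we have $0\le u_\mu\le\bar\lambda_aA^2/2$, $|\nabla u_\mu|\le R$ and
$\|\nabla^2u_\mu\|_{\rm op}\le\bar\lambda_aA^2(c_R^2+c_L)$.
Moreover, $\|\psi_\mu(w)\|_\rho\le A$ and $\|\psi_\mu(w')-\psi_\mu(w)\|_\rho\le2Ac_R|w'-w|$.
\end{lemma}
\begin{proof}
We have $\E_\rho[r_{\mu,i}^2]\le c_l^2$ for each $i$. This is immediate under Assumption~\ref{ass:loss}(b).
Under (a), replacing the $i$-th component of $a_\mu$ by zero cannot decrease $F$,
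so $\E_\rho[r_{\mu,i}^2]\le\E_\rho[y_i^2]\le c_l^2$.

Assumption~\ref{ass:activation} lets us differentiate \eqref{eq:foc} twice in $w$ under the expectation.
By the Cauchy--Schwarz inequality, each component of $a_\mu$, its gradient and its Hessian are bounded by
$A$, $Ac_R$ and $Ac_L$, respectively.
The product rule now gives the bounds on $u_\mu$.
The bounds on $\psi_\mu$ follow in the same way from $|h|\le1$ and
$\E_\rho|h(x;w')-h(x;w)|^2\le c_R^2|w'-w|^2$.
\end{proof}

The identity in the next lemma is Tweedie's formula \citep[see][]{efron2011}.

\begin{lemma}\label{lem:gaussian}
If $W=Z+\sigma\xi$ is $\sigma$-smoothed, then its density is smooth, positive and bounded, and
$s(W)=-\E[\xi\mid W]/\sigma$. Furthermore, for every $W'\in\HH$,
\[
  \frac1N\ent(W')\ge\frac1N\ent(W)+\langle s(W),W'-W\rangle-\frac{\|W'-W\|^2}{2\sigma^2}.
\]
\end{lemma}
\begin{proof}
The density is $p(z)=c\,\E\exp(-|z-Z|^2/(2\sigma^2))$ for a constant $c$, so it is smooth, positive and bounded.
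Differentiation and Bayes' rule give $\nabla\log p(z)=-\E[z-Z\mid W=z]/\sigma^2$, which is the stated identity.
The function $\log p(z)+|z|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, and hence convex.
Its tangent inequality reads
\[
  \log p(W')\ge\log p(W)+\nabla\log p(W)\cdot(W'-W)-\frac{|W'-W|^2}{2\sigma^2}.
\]
Take expectations, use Gibbs' inequality $\ent(W')\ge\E\log p(W')$, and divide by $N$.
\end{proof}

\section{Proofs for Section~\ref{sec:convergence}}

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}
Let $a\in L^2(\mu';\R^T)$ and $f=f_{a,\mu'}$.
By \eqref{eq:foc}, we have $\langle r_\mu,f\rangle_\rho=-\frac{\bar\lambda_a}{T}\int a\cdot a_\mu\dd\mu'$.
Completing the square therefore gives
\[
  F(a,\mu')=L(f)-\langle r_\mu,f\rangle_\rho+\frac{\bar\lambda_a}{2T}\int|a-a_\mu|^2\dd\mu'+\int g_\mu\dd\mu'.
\]
Subtracting the same identity for the pair $(a_\mu,\mu)$, we obtain
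\[
  F(a,\mu')-G(\mu)-\int g_\mu\dd(\mu'-\mu)
  =\big[L(f)-L(f_\mu)-\langle r_\mu,f-f_\mu\rangle_\rho\big]+\frac{\bar\lambda_a}{2T}\int|a-a_\mu|^2\dd\mu'.
\]
Since $0\le\partial_1^2l_i\le1$, the bracket lies between $0$ and $\frac12\|f-f_\mu\|_\rho^2$.
The choice $a=a_{\mu'}$ gives the lower bound.
The choice $a=a_\mu$, which is admissible because $a_\mu$ is bounded, gives the upper bound:
in that case $G(\mu')\le F(a_\mu,\mu')$ and $f-f_\mu=\int\psi_\mu\dd(\mu'-\mu)$.

The lower bound exhibits $G$ as a supremum of affine functionals, so $G$ is convex.
For $\mu'=\mu+t(\tilde\mu-\mu)$, the upper bound is $O(t^2)$, so $g_\mu$ is the first variation. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Let $\Gamma$ be a coupling of $\mu,\mu'\in\cP$, and put $Q=\int|w'-w|^2\dd\Gamma$.
By Lemma~\ref{lem:second-layer} and Jensen's inequality, the right-hand side of \eqref{eq:sandwich} is at most $2A^2c_R^2Q$.
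The same lemma gives $\|\nabla^2g_\mu\|_{\rm op}\le K-4A^2c_R^2$.
Expanding $g_\mu(w')$ around $w$ in \eqref{eq:sandwich}, we get
\[
  \Big|G(\mu')-G(\mu)-\int\nabla g_\mu(w)\cdot(w'-w)\dd\Gamma\Big|\le\frac K2Q .
\]
In the mean-field case, let $\Gamma$ be the law of $(w_1,w_1')$.
In the particle case, let $\Gamma=\frac1N\sum_i\delta_{(w_i,w_i')}$.
This shows that $W\mapsto NG(\mu_W)$ is differentiable on $(\R^{d'})^N$ with gradient $v$, and we then take expectations.
In both cases, the remainder $\Delta(W,W')=\Phi(W')-\Phi(W)-\langle v(W),W'-W\rangle$ satisfies the first claim.

For the second claim, let $Y\in\HH$ and $Y_\pm=\frac12(W+W')\pm Y$.
The first claim and the parallelogram law give
\begin{align*}
  2\langle v(W')-v(W),Y\rangle
  &=\Delta(W,Y_+)-\Delta(W,Y_-)-\Delta(W',Y_+)+\Delta(W',Y_-)\\
  &\le\frac K2\big(\|W'-W\|^2+4\|Y\|^2\big).
\end{align*}
Maximize over all $Y$ with $\|Y\|=\frac12\|W'-W\|$. \qed

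\subsection{Proof of Lemma~\ref{lem:lsi}}\label{app:lsi}
Call $\phi\in C^1(\R^{d'})$ \emph{admissible} if $\osc(\phi-\frac{\bar\lambda_w}{2}|\cdot|^2)\le\bar\lambda_aA^2/2$.
For such a $\phi$, apply Lemma~\ref{lem:hs} to $\pi\propto e^{-\phi/\lambda}$, subtract $\kl(\mu^*\,\|\,\pi)\ge0$ from the
left-hand side, and multiply by $\lambda$.
For every positive $C^1$ density $p\in\cP$, this yields
\begin{equation}\label{eq:lsi}
  \E_p[\phi]-\E_{\mu^*}[\phi]+\lambda\ent(p)-\lambda\ent(\mu^*)
  \le\frac{1}{2\bar\alpha\lambda}\,\E_p|\nabla\phi+\lambda\nabla\log p|^2 .
\end{equation}

In the mean-field case, let $p$ be the density of $\mu=m_W$, and take $\phi=g_\mu$, which is admissible by
Lemma~\ref{lem:second-layer}.
The lower bound in \eqref{eq:sandwich} gives $\int g_\mu\dd(\mu-\mu^*)\ge G(\mu)-G(\mu^*)$, so \eqref{eq:lsi} proves the claim.

In the particle case, let $W_{-i}=(w_j)_{j\ne i}$ and
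$\phi_i(w)=NG\big(\frac1N\delta_w+\frac1N\sum_{j\ne i}\delta_{w_j}\big)$.
By Lemma~\ref{lem:smooth} for deterministic configurations, $\phi_i$ is $C^1$ and $\nabla\phi_i(w_i)$ is the $i$-th block of $v(W)$.
Apply \eqref{eq:sandwich} with $\mu=\mu_W$ and $\mu'-\mu=(\delta_w-\delta_{w_i})/N$.
Since $\|\psi_\mu\|_\rho\le A$, we get
\begin{equation}\label{eq:swap}
  0\le\big[\phi_i(w)-\phi_i(w_i)\big]-\big[g_{\mu_W}(w)-g_{\mu_W}(w_i)\big]\le\frac{2A^2}{N}=\varepsilon .
\end{equation}
By the left inequality, the increment of $\phi_i-\frac{\bar\lambda_w}{2}|\cdot|^2$ from $w_i$ to $w$ is at least
$u_{\mu_W}(w_i)-u_{\mu_W}(w)\ge-\bar\lambda_aA^2/2$.
The function $\phi_i$ depends only on $W_{-i}$, so both $w$ and $w_i$ are arbitrary here. Hence $\phi_i$ is admissible.

Now apply \eqref{eq:lsi} to $\phi_i$ and the conditional density of $w_i$ given $W_{-i}$.
The logarithmic gradient of this density is the $i$-th block of $s(W)$.
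Taking expectations and averaging over $i$ gives
\[
  \E\Big[\frac1N\sum_i\big(\phi_i(w_i)-\E_{\mu^*}[\phi_i]\big)\Big]
  +\frac\lambda N\sum_i\ent(w_i\mid W_{-i})-\lambda\ent(\mu^*)\le\frac{\|D(W)\|^2}{2\bar\alpha\lambda}.
\]
The right inequality in \eqref{eq:swap}, followed by the lower bound in \eqref{eq:sandwich}, shows that
\[
  \frac1N\sum_i\big(\phi_i(w_i)-\E_{\mu^*}[\phi_i]\big)
  \ge\int g_{\mu_W}\dd(\mu_W-\mu^*)-\varepsilon\ge G(\mu_W)-G(\mu^*)-\varepsilon .
\]
Finally, $\sum_i\ent(w_i\mid W_{-i})\ge\sum_i\ent(w_i\mid w_1,\dots,w_{i-1})=\ent(W)$, which is the inequality of \citet{han1978}.
These entropies are finite because every marginal of $W$ has a bounded density and a second moment.
Thus $\cE(W)-\varepsilon\le\|D(W)\|^2/(2\bar\alpha\lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
For $\tau>0$, the vector $V_\tau$ is $\sqrt{2\lambda\tau}$-smoothed.
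Lemmas~\ref{lem:smooth} and~\ref{lem:gaussian} therefore give, for all $\tau,\tau'>0$,
\begin{equation}\label{eq:tangent}
  J(\tau')-J(\tau)\ge\langle D(V_\tau),V_{\tau'}-V_\tau\rangle-\Big(\frac K2+\frac1{4\tau}\Big)\|V_{\tau'}-V_\tau\|^2 .
\end{equation}
On compact subintervals of $(0,\infty)$, the curve $V_\tau$ is $C^1$ in $\HH$, and $D(V_\tau)$ is bounded because
$\|s(V_\tau)\|^2\le d'/(2\lambda\tau)$.
Using \eqref{eq:tangent} for both orderings of $\tau$ and $\tau'$ shows that $J$ is locally Lipschitz.
At a point where $J$ is differentiable, divide \eqref{eq:tangent} by $\tau'-\tau$ and let $\tau'\to\tau$ from each side. This gives
\[
  J'(\tau)=\Big\langle D(V_\tau),\,-v(W)+\frac{\lambda\xi}{\sqrt{2\lambda\tau}}\Big\rangle
  =-\langle D(V_\tau),\,v(W)+\lambda s(V_\tau)\rangle .
\]
The second equality holds because $D(V_\tau)$ is a function of $V_\tau$ and
$\E[\xi\mid V_\tau]=-\sqrt{2\lambda\tau}\,s(V_\tau)$.
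Substituting $\lambda s(V_\tau)=D(V_\tau)-v(V_\tau)$ yields the stated formula.

It remains to treat $\tau\downarrow0$. Let $\varphi$ be the density of $\sqrt{2\lambda\tau}\,\xi$.
By the chain rule in both orders and Gibbs' inequality,
\begin{align*}
  \ent(V_\tau)-\ent(W)&=\ent(V_\tau\mid W)-\ent(W\mid V_\tau)\\
  &\le\E\log\varphi(\sqrt{2\lambda\tau}\,\xi)-\E\log\varphi(W-V_\tau)
  =\frac{N\tau}{4\lambda}\|v(W)\|^2 .
\end{align*}
Since $\Phi$ is continuous, $\limsup_{\tau\downarrow0}J(\tau)\le J(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
In either case, consider the iteration $W_{k+1}=W_k-\eta v(W_k)+\sqrt{2\lambda\eta}\,\xi_k$ with $0<\eta<2/\bar\lambda_w$.
In the particle case, this is \eqref{eq:particles}.

\paragraph{Bound on the drift.}
By Lemma~\ref{lem:second-layer}, $v(W_k)=\bar\lambda_wW_k-b_k$ with $\|b_k\|\le R$.
With $q=1-\eta\bar\lambda_w$, unrolling the iteration gives
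\[
  W_k=q^kW_0+\eta\sum_{j<k}q^{k-1-j}b_j+\sqrt{2\lambda\eta}\sum_{j<k}q^{k-1-j}\xi_j .
\]
Hence $\|W_k\|\le\|W_0\|+\eta R/(1-|q|)+\sqrt{2\lambda\eta d'/(1-q^2)}$.
Since $1-q^2\ge1-|q|=\eta\bar\lambda_w/\gamma$, it follows that $\|v(W_k)\|\le M$.

\paragraph{Discrete time.}
Apply Lemma~\ref{lem:step} with $W=W_k$ and $\xi=\xi_k$, so that $V_\eta=W_{k+1}$.
The entropy of $W_k$ is finite, by assumption if $k=0$ and because $W_k$ is smoothed if $k\ge1$.
For $\tau\le\eta$, we have $\|V_\tau-W_k\|^2\le S:=\eta^2M^2+2\lambda\eta d'$.
Fix $\theta\in(0,1)$, and put
\[
  \kappa=2(1-\theta)\bar\alpha\lambda,\qquad \delta=\varepsilon+\frac{K^2S}{4\theta\kappa}.
\]
Young's inequality and Lemmas~\ref{lem:smooth} and~\ref{lem:lsi} give, for almost every $\tau\in(0,\eta)$,
\[
  J'(\tau)\le-(1-\theta)\|D(V_\tau)\|^2+\frac{K^2S}{4\theta}\le-\kappa\,(J(\tau)-\delta).
\]
So $e^{\kappa\tau}(J(\tau)-\delta)$ is nonincreasing on $(0,\eta]$.
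Letting $\tau\downarrow0$, we find $\cE(W_{k+1})-\delta\le e^{-\kappa\eta}(\cE(W_k)-\delta)$, and by induction
\begin{equation}\label{eq:master}
  \cE(W_k)\le e^{-\kappa\eta k}\,\cE(W_0)+\delta .
\end{equation}
The particle case with $\theta=1/2$ is \eqref{eq:main-discrete}.

\paragraph{Continuous time.}
In the mean-field case, \eqref{eq:mfld} is the equation
$\bar w_t=\bar w_0-\int_0^tv(\bar w_\tau)\dd\tau+\sqrt{2\lambda}B_t$ in $\HH$.
Since $v$ is Lipschitz, Picard iteration gives a unique continuous solution.
Fix $t>0$, and let $\omega$ be the modulus of continuity of this solution on $[0,t]$.
For large $k$, run the iteration with $\eta=t/k$, $W_0=\bar w_0$ and $\xi_j=(B_{(j+1)\eta}-B_{j\eta})/\sqrt\eta$.
The noise terms cancel in the difference, so
\[
  \|W_{j+1}-\bar w_{(j+1)\eta}\|\le(1+K\eta)\|W_j-\bar w_{j\eta}\|+K\eta\,\omega(\eta).
\]
Therefore $\|W_k-\bar w_t\|\le e^{Kt}\omega(t/k)\to0$ as $k\to\infty$.
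At the same time $\delta\to0$, because $\varepsilon=0$.
The functional $\cE$ is lower semicontinuous on $\HH$, since $\Phi$ is continuous and
$\ent(\mu)=\kl(\mu\,\|\,\nu)-\frac{\lambda_w}{2}\int|w|^2\dd\mu+\text{const}$.
Passing to the limit in \eqref{eq:master} gives
$\cE(\bar w_t)\le e^{-2(1-\theta)\bar\alpha\lambda t}\,\cE(\bar w_0)$.
Letting $\theta\downarrow0$ proves \eqref{eq:main-continuous}. \qed

\end{document}
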